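# A SHORT PROOF THAT SSMP WORKS UNDER THE RIP-1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Price proved that Sequential Sparse Matching Pursuit (SSMP) robustly recovers $k$-sparse vectors from any matrix satisfying the RIP-1 with distortion $1/10$ and order a large constant times $k$. We give a shorter, self-contained proof. The progress made by a greedy step follows from a single application of the subadditivity of the slack in the $\ell_1$ triangle inequality, a form of Hlawka's inequality. The resulting recurrence holds at every noise level, so the analysis needs no small-noise hypothesis and no case distinction on the size of the error. It covers every distortion below $1/2$, with constants depending on the distortion. For distortion above $1/2$, SSMP can fail.

***Index Terms*—** Sparse recovery, RIP-1, matching pursuit, Hlawka's inequality

## 1. INTRODUCTION

In sparse recovery we are given a matrix $A\in\mathbb R^{m\times n}$ and a vector $b=Ax+\mu$, where $x$ has at most $k$ nonzero entries and $\mu$ is unknown noise. We want to find $x$ up to an error proportional to the noise. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

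The following condition, due to Berinde et al. [1], makes recovery possible and can be met by sparse matrices. We normalize it as in [2].

**Definition 1.1.** *The matrix $A$ has the $(K,\epsilon)$ RIP-1 if every $K$-sparse $y\in\mathbb R^n$ satisfies*
$$(1-\epsilon)\|Ay\|\le\|y\|\le\|Ay\|.$$

Berinde and Indyk [3] designed SSMP, a greedy recovery algorithm, for adjacency matrices of expanders. Price [2] showed that the RIP-1 alone is enough for it to succeed. We give a simpler proof of his theorem, in the following form.

**Theorem 1.2.** *For each $0<\epsilon<1/2$ there is a constant $c_0$ such that the following holds for all integers $c\ge c_0$ and $k\geq 1$. Suppose $A$ has the $(ck,\epsilon)$ RIP-1, $x$ is $k$-sparse, and $b=Ax+\mu$ for any $\mu\in\mathbb R^m$. Then $T$ rounds of SSMP (Algorithm 2.1), with ties broken arbitrarily, produce $\widehat x^T$ with*
$$\|\widehat x^T-x\|\le 2^{-T}\|x\|+\frac{25}{1-2\epsilon}\|\mu\|.\tag{1}$$
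*For $\epsilon=1/10$ one can take $c_0=60$.*

With $\epsilon=1/10$ and $T\ge\log_2(\|x\|/\|\mu\|)$, the error is at most $33\|\mu\|$. This is the main result of [2] (Theorem 1.2 there). When $\mu=0$, (1) gives geometric convergence to $x$.

As in [2], a signal that is not sparse is handled by counting its tail as noise. If $x'$ is a best $k$-sparse approximation to $x$, then $b=Ax'+(\mu+A(x-x'))$. Every column of $A$ has norm at most $1/(1-\epsilon)$, so the error bound grows by only $O_\epsilon(\|x-x'\|)$.

### 1.1. Related work.

The closest work is Price's [2], which contains the only earlier proof for general RIP-1 matrices that we know of. We keep its outline, which builds on [3]: average over the coordinates of the error, multiply the gains of successive steps, and lose a factor of two when truncating.

The difference lies in the progress estimate, which is the main difficulty in [2]. Price projects each candidate update onto a box determined by the residual. He bounds the useful mass from below and the wasted mass from above, and then combines the two bounds. His estimate assumes that the noise is a small fraction of the current error, and this assumption must be tracked through both loops. We use one subadditive function instead. There is no decomposition of the updates, no estimate of waste, and no assumption on the noise.

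The subadditivity is classical. It is equivalent to Hlawka's inequality [4], whose many-vector versions were studied by Djoković [5]; see [6] for a survey. A special case is also implicit in [2]. Our function $D$ is twice the norm of Price's projection, and his inequality (3) is its subadditivity for vectors that sum to the residual. Our observation is that subadditivity alone, applied to the noiseless part of the residual, gives the entire progress estimate. The factor $1-2\epsilon$ already appears in [2, Lemma 3.1], although the theorem there is stated only for $\epsilon=1/10$.

None of our proofs relies on a cited result.

## 2. THE ALGORITHM

Let $H_k(w)$ be obtained from $w$ by keeping $k$ entries of largest magnitude and zeroing the rest. It is a closest $k$-sparse vector to $w$. Algorithm 2.1 is SSMP with the same inner loop length as in [2]. Fast implementations for sparse matrices are discussed in [2, 3].

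> **SSMP**$(A,b,k)$, with parameters $c$ and $T$
>
> Set $\widehat x^0=0$ and $r=(c-1)k+1$. For $j=1,\dots,T$:
>
> 1. Set $\widehat x^{j,0}=\widehat x^{j-1}$.
> 2. For $a=0,\dots,r-1$, choose a 1-sparse $u$ minimizing $\|b-A(\widehat x^{j,a}+u)\|$, and set $\widehat x^{j,a+1}=\widehat x^{j,a}+u$.
> 3. Set $\widehat x^j=H_k(\widehat x^{j,r})$.
>
> Output $\widehat x^T$.

**Algorithm 2.1:** SSMP. The zero vector counts as 1-sparse.

Section 3 shows that each greedy step contracts the difference between the residual norm and a fixed multiple of $\|\mu\|$. Section 4 deduces that each round halves the error, up to an additive $O(\|\mu\|)$.

## 3. PROOF OF PROGRESS IN ONE STEP

All the geometry we need is in the following lemma.

**Lemma 3.1.** *For any $z\in\mathbb R^m$, the function*
$$D(v)=\|z\|+\|v\|-\|z-v\|$$
*satisfies $D(v+w)\le D(v)+D(w)$ for all $v,w\in\mathbb R^m$.*

Subtracting $v$ from a residual $z$ lowers its norm by $D(v)-\|v\|$. The lemma therefore compares the separate benefits of several updates with the benefit of making them all at once. Writing $z=u+v+w$ turns it into Hlawka's inequality,
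$$\|u+v\|+\|v+w\|+\|w+u\|\le\|u\|+\|v\|+\|w\|+\|u+v+w\|.$$

*Proof.* Since $D$ is a sum over coordinates, we may take $m=1$, and by symmetry $z\ge0$. Then $D(v)=2\min(v_+,z)$, where $v_+=\max(v,0)$, and
$$\min((v+w)_+,z)\le\min(v_++w_+,z)\le\min(v_+,z)+\min(w_+,z).\qquad\square$$

We apply this to the single-coordinate pieces of the error. From now on, write
$$\alpha=1-2\epsilon,\qquad \beta=2\|\mu\|/\alpha .$$

**Lemma 3.2.** *Let $0<\epsilon<1/2$ and $s\ge1$, and let the columns of $A$ have norm at most $1$. Suppose $y$ is $s$-sparse and $\|y\|\le(1+2\epsilon)\|Ay\|$. Put $z=Ay+\mu$. Then some 1-sparse $u$ satisfies*
$$\|z-Au\|-\beta\le\Big(1-\frac\alpha s\Big)\big(\|z\|-\beta\big).$$

*Proof.* Write $y=u_1+\dots+u_s$ with the $u_i$ 1-sparse (possibly zero) and disjointly supported. Then $\sum_i\|Au_i\|\le\|y\|\le(1+2\epsilon)\|Ay\|$. By Lemma 3.1,
$$
\begin{aligned}
\sum_{i=1}^s\big(\|z\|-\|z-Au_i\|\big)
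&=\sum_{i=1}^s D(Au_i)-\sum_{i=1}^s\|Au_i\|\\
&\ge D(Ay)-(1+2\epsilon)\|Ay\|\\
&=\|z\|-\|\mu\|-2\epsilon\|Ay\|\\
&\ge\alpha\big(\|z\|-\beta\big).
\end{aligned}
$$
The last line uses $\|Ay\|\le\|z\|+\|\mu\|$ and $1+2\epsilon\le2$. Some term on the left is at least $\frac\alpha s(\|z\|-\beta)$, and we take $u$ to be the corresponding $u_i$. $\square$

## 4. ANALYSIS OF THE ITERATION

We now prove Theorem 1.2. Take $c$ large enough that
$$1-\epsilon-\frac4c\ge\frac1{1+2\epsilon}\qquad\text{and}\qquad\Big(\frac2c\Big)^{\alpha}\le\frac18.\tag{2}$$
This is possible because $\alpha>0$ and $(1-\epsilon)(1+2\epsilon)=1+\epsilon\alpha>1$. For $\epsilon=1/10$, every $c\ge60$ works.

**Normalization.** Multiply $A$, $b$ and $\mu$ by $1-\epsilon$. This changes no iterate and does not increase $\|\mu\|$, so it suffices to prove (1) after rescaling. Now the columns of $A$ have norm at most $1$, so $\|Ay\|\le\|y\|$ for all $y$. Also $\|Ay\|\ge(1-\epsilon)\|y\|$ for $ck$-sparse $y$.

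The errors inside a round may have slightly more than $ck$ nonzero entries. (The analysis in [2] allows for this by assuming a higher RIP-1 order.) If $y$ is $(c+2)k$-sparse, then $y'=H_{ck}(y)$ satisfies $\|y-y'\|\le\frac2c\|y\|$, so
$$\|Ay\|\ge(1-\epsilon)\|y'\|-\|y-y'\|\ge\Big(1-\epsilon-\frac4c\Big)\|y\|\ge\frac{\|y\|}{1+2\epsilon}.\tag{3}$$

**The inner loop.** Fix a round $j$ and let $R_a=\|b-A\widehat x^{j,a}\|$. For $0\le a\le r$, the error $y=x-\widehat x^{j,a}$ is $(2k+a)$-sparse, and $2k+a\le(c+2)k$. Hence (3) applies to it. The residual is $Ay+\mu$, and SSMP chooses the best 1-sparse update, so Lemma 3.2 gives
$$R_{a+1}-\beta\le\Big(1-\frac{\alpha}{2k+a}\Big)(R_a-\beta)\qquad(0\le a<r).$$
The factors are positive, so these inequalities can be chained whatever the signs of the $R_a-\beta$. By (2), the product of the factors is
$$\prod_{s=2k}^{(c+1)k}\Big(1-\frac\alpha s\Big)\le\exp\Big(-\alpha\sum_{s=2k}^{(c+1)k}\frac1s\Big)\le\Big(\frac2c\Big)^\alpha\le\frac18 .$$
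Therefore
$$R_r\le\tfrac18R_0+\beta.\tag{4}$$

**The outer loop.** Let $E_j=\|\widehat x^j-x\|$, so that $R_0\le E_{j-1}+\|\mu\|$. Since $x$ is $k$-sparse, $\widehat x^j$ is at least as close to $\widehat x^{j,r}$ as $x$ is. The triangle inequality, (3) with $1+2\epsilon\le2$, and (4) now give
$$
\begin{aligned}
E_j&\le2\|\widehat x^{j,r}-x\|\le4\big(R_r+\|\mu\|\big)\\
&\le\tfrac12E_{j-1}+\tfrac92\|\mu\|+4\beta\le\tfrac12E_{j-1}+\frac{25}{2\alpha}\|\mu\|.
\end{aligned}
$$
Iterating from $E_0=\|x\|$ yields (1). $\square$

## 5. CONCLUSION

The guarantee for SSMP under the RIP-1 follows from Hlawka's inequality, an average, and a linear recurrence. In the measurement space we used only the triangle inequality and Lemma 3.1. The same proof therefore works if measurements, noise and residuals are all measured in any other norm satisfying Hlawka's inequality.

The range of $\epsilon$ in Theorem 1.2 cannot be extended beyond $1/2$. For $1/2<\epsilon<1$, let $q=\epsilon/(1-\epsilon)>1$, and take $k=2$, $\mu=0$,
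$$A=\begin{pmatrix}1&0\\0&1\\q&-q\end{pmatrix},\qquad x=\begin{pmatrix}1\\1\end{pmatrix}.$$
Since $\|y\|\le\|Ay\|\le(1+q)\|y\|$ for all $y$, and $1+q=1/(1-\epsilon)$, this matrix has the $(K,\epsilon)$ RIP-1 for every $K$. But for either coordinate $i$ and every $t\ne0$,
$$\|b-tAe_i\|=1+|1-t|+q|t|>2=\|b\|,$$
so SSMP never moves from the zero vector.
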